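# Neural Dynamic Pricing: Minimax Regret and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing when the probability of purchase is a neural network of the context and the price. The network has fixed depth, bounded $\ell_1$ weight norms and unrestricted width. We determine the minimax regret up to logarithmic factors whenever the context dimension $d$ is at least logarithmic in the horizon $T$. For ReLU networks it is $\min\{d^{1/8}T^{3/4},T^{4/5}\}$ with one hidden layer and $T^{4/5}$ with two or more. Smoothing the activation restores $T^{3/4}$ at every depth, and we determine the whole transition. All these classes have online regression regret $\tilde\Theta(\sqrt T)$, so the existing reduction from pricing to regression gives $T^{5/6}$ for each of them. Our upper bounds come from a new reduction that learns revenue differences between nearby prices. Our lower bounds show that a network can make a profitable range of prices statistically indistinguishable from an ordinary one.

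## 1 Introduction

In contextual dynamic pricing (DP), a seller sees a context $x_t$, posts a price $p_t$, and learns only whether the customer buys. Most guarantees assume a specific model of the customer's valuation. The paper *Neural Dynamic Pricing: Provable and Practical Efficiency* (henceforth NDP) instead lets the purchase probability $f^\star(x,p)$ lie in a general class. Its algorithm `DP-IGW` turns a regression oracle with regret $\mathrm{Regret}_R(T)$ into a pricing policy with regret $\tilde O(T^{2/3}\mathrm{Regret}_R(T)^{1/3})$.

That bound is worst-case optimal over finite classes, but the intended application is neural networks. There, NDP uses an oracle with logarithmic regret, under assumptions on the initialization and the neural tangent kernel. For norm-bounded networks whose layers are all unknown, no such oracle exists (Proposition 5.5), and the guarantee becomes $T^{5/6}$.

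> **Question**: *What does it cost to price against neural demand, and is that cost determined by the difficulty of regression?*

Two effects are invisible to the regression regret. (i) A seller only needs to compare prices. The revenue difference between nearby prices can be much easier to learn than either revenue. (ii) A network can concentrate its complexity in one narrow range of prices, which the seller cannot recognize without learning much of the network.

We quantify both effects, and the resulting bounds match. The table omits logarithmic factors and assumes $d\ge C\log T$.

| Demand class | Regression | `DP-IGW` bound | Minimax pricing regret |
|---|---|---|---|
| ReLU, one hidden layer | $\sqrt T$ | $T^{5/6}$ | $\min\{d^{1/8}T^{3/4},\,T^{4/5}\}$ |
| ReLU, two or more hidden layers | $\sqrt T$ | $T^{5/6}$ | $T^{4/5}$ |
| ReLU smoothed at scale $1/(C\log T)$, any depth | $\sqrt T$ | $T^{5/6}$ | $T^{3/4}$ |

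We make three contributions.

- We give a reduction, `DP-TIGW`, that runs inverse gap weighting on a tournament among prices (Theorem 5.1). With suitable oracles it attains every rate in the table (Theorem 5.2). When only the last layer is unknown, it achieves $\tilde O(T^{3/4})$ in polynomial time (Corollary 5.3).
- We prove matching lower bounds for all algorithms (Theorem 5.4). They hold with i.i.d. contexts and demand that decreases in price.
- We obtain a depth separation in regret. At polylogarithmic dimension, a second hidden layer leaves the regression exponent unchanged and raises the pricing exponent from $3/4$ to $4/5$.

## 2 Related Works

**Contextual Dynamic Pricing.** Kleinberg & Leighton (2003) established the $T^{2/3}$ rate without contexts. We borrow their device of perturbing a flat revenue curve in an unknown window. Recent contextual results assume a valuation with additive i.i.d. noise (Tullii et al., 2024; Gong et al., 2024; Xu & Wang, 2026) or finitely many linear buyer types (Lykouris et al., 2025). These models do not cover general networks in $(x,p)$. The lower bounds of NDP concern Lipschitz and finite classes, rather than norm-bounded networks.

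**Contextual Bandits.** Inverse gap weighting is due to Abe & Long (1999). Foster & Rakhlin (2020) extended it to regression oracles, and Zhu & Mineiro (2022) to continuous actions. Tournaments over actions appear in the offset tree (Beygelzimer & Langford, 2009) and in CATS (Majzoubi et al., 2020), which combines node classifiers with $\varepsilon$-greedy exploration. Cesa-Bianchi et al. (2017) chain over a policy class, whereas we chain over prices.

Our oracle combines mistake-pattern experts (Ben-David et al., 2009; Rakhlin et al., 2015) with defensive forecasting (Vovk et al., 2005). The $T^{4/5}$ upper bound alone can also be assembled from such experts and EXP4. To our knowledge, the faster upper bounds and the matching lower bounds are new.

**Neural Networks.** Depth separations are classically about approximation (Eldan & Shamir, 2016). Ours compares the regret of two realizable problems. The proofs use two known facts in an adaptive setting. High-frequency ridge functions are nearly orthogonal (Song et al., 2017; Shamir, 2018), and random parities extract randomness (Chor & Goldreich, 1988; Impagliazzo et al., 1989).

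## 3 Preliminaries

**Problem Setting.** At step $t\le T$, the seller observes $x_t\in[-1,1]^d$, chosen by an oblivious adversary. She posts $p_t\in[0,1]$ and observes $y_t\sim\mathrm{Ber}(f^\star(x_t,p_t))$. The horizon $T\ge2$ is known, and

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_p\,pf^\star(x_t,p)-p_tf^\star(x_t,p_t)\Big].$$

**Neural Function Class.** An activation $\sigma$ is a 1-Lipschitz function with $|\sigma(0)|\le1$. It has *curvature* $\kappa\in[1,\infty]$ if $\sigma'$ is $\kappa$-Lipschitz, where $\kappa=\infty$ imposes no condition. Our main example is

$$\sigma_\kappa(u)=\mathbb E(u+U)_+,\qquad U\sim\mathrm{Unif}\big[-\tfrac1{2\kappa},\tfrac1{2\kappa}\big].$$

Thus $\sigma_\infty$ is the ReLU.

Fix $B\ge1$. Let $\mathcal N_0$ consist of the affine functions of $(x,p)$ whose coefficients, including the bias, have $\ell_1$ norm at most $B$. The networks with $\ell$ hidden layers are

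$$\mathcal N_\ell=\Big\{a_0+\sum_{i=1}^m a_i\,\sigma(g_i):\ m<\infty,\ g_i\in\mathcal N_{\ell-1},\ \sum_{i=0}^m|a_i|\le B\Big\}.$$

We call $\sum_i|a_i|$ the *outer norm*. Let $\mathcal F_\ell$ be the $[0,1]$-valued members of $\mathcal N_\ell$. They are $B^{\ell+1}$-Lipschitz in price. Define

$$S_1=\min\{\kappa,\sqrt d\},\qquad S_\ell=\kappa\quad(\ell\ge2),\qquad K_\ell=\min\{S_\ell,T^{1/5}\}.$$

Throughout, $B$ and $\ell\ge1$ are fixed. The notation $\tilde O$ hides constants and powers of $\log(dT)$ that may depend on them.

**Regression Oracles.** For $j\ge0$, let $\mathcal Z_j$ be the set of triples $z=(x,p,q)$ with $0<q-p\le2^{-j}$. The *revenue increment* of $f$ is

$$D_f(z)=qf(x,q)-pf(x,p).$$

An oracle $\mathrm{Alg}_j$ maintains a predictor $\hat D:\mathcal Z_j\to[-1,1]$ and is updated with pairs $(z,Y)$, where $|Y|\le2$.

**Assumption 3.1** (Oracle with tolerance $\epsilon\ge0$). *For every adaptively generated stream of at most $T$ updates with $\mathbb E[Y_i\mid\text{past},z_i]=D_{f^\star}(z_i)$, the predictors $\hat D_i$ held before each update satisfy*

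$$\mathbb E\sum_i\big(|\hat D_i(z_i)-D_{f^\star}(z_i)|-\epsilon\big)_+^2\le\mathrm{Est}_j .$$

An ordinary square-loss oracle for a class containing $D_{f^\star}$ satisfies this with $\epsilon=0$ and $\mathrm{Est}_j$ equal to its regret bound.

## 4 Algorithm

Place the prices $0,2^{-J},\dots,1-2^{-J}$, in order, at the leaves of a complete binary tree. The root has level $0$. An internal node $v$ has level $j(v)<J$, and the prices below it differ by at most $2^{-j(v)}$.

---

**Algorithm 1** `DP-TIGW` (Tournament Inverse Gap Weighting)

**Input:** oracles $\mathrm{Alg}_0,\dots,\mathrm{Alg}_{J-1}$ and a parameter $\gamma>0$. At each step $t$:

1. Observe $x_t$ and process the tree from the leaves upward. At node $v$, let $p_v<q_v$ be the winners of its two children and put $z_v=(x_t,p_v,q_v)$. Get the prediction $\hat D_v$ at $z_v$ from $\mathrm{Alg}_{j(v)}$. The winner is $q_v$ if $\hat D_v>0$, and $p_v$ otherwise.
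2. Give the overall winner $\hat p$ the gap $G(\hat p)=0$. From the root downward, set $G_v=G(\text{loser at }v)=G(\text{winner at }v)+|\hat D_v|$.
3. Select node $v$ with probability
$$\pi_v=\frac1{J\,2^{j(v)}(1+\gamma G_v)}.$$
With the remaining probability, post $\hat p$ and make no update.
4. If $v$ is selected, post $q_v$ or $p_v$ with equal probability. Set $Y=2p_ty_t$ in the first case and $Y=-2p_ty_t$ in the second. Update $\mathrm{Alg}_{j(v)}$ with $(z_v,Y)$.

---

**Exploration over Matches.** There are $2^j$ nodes at level $j$, so $\sum_v\pi_v\le1$. Given the selected node, $Y$ has mean $D_{f^\star}(z_v)$. Coarse levels have few matches to explore. Fine levels have many, but their regression targets are small.

**Remark.** NDP regresses on purchases and explores according to revenue. Here the regression target changes with the scale, and no oracle estimates demand itself. A step takes $2^J-1$ predictions and at most one update.

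## 5 Theoretical Analysis

### 5.1 Regret Upper Bound

**Theorem 5.1.** *Let $f^\star$ be $L$-Lipschitz in price, and let Assumption 3.1 hold for all $j<J$. Take a positive $\mathcal E\ge\sum_{j<J}2^j\,\mathrm{Est}_j$. With $\gamma=\sqrt{8T/(J^2\mathcal E)}$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le(L+1)2^{-J}T+2J\epsilon T+3J\sqrt{T\mathcal E}.$$

**Discussion on Theorem 5.1.** If $\epsilon=0$ and every $\mathrm{Est}_j$ equals $R$, optimizing $J$ gives the rate $\tilde O(T^{2/3}R^{1/3})$ of NDP. If instead $\mathrm{Est}_j\le2^{-j}R$, the bound is $\tilde O(\sqrt{TR})$. The continuum of prices then costs only logarithmic factors. The proof is in Appendix A.

**Theorem 5.2.** *Let $\sigma$ be any activation of curvature $\kappa$. There are oracles with which Algorithm 1 guarantees, for every $f^\star\in\mathcal F_\ell$,*

$$\mathrm{Regret}(T)\le\tilde O\big(K_\ell^{1/4}\,T^{3/4}\big).$$

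The oracles constructed for this theorem are not computationally efficient. Ordinary ones already improve on $T^{5/6}$.

**Corollary 5.3.**

*(a) With minimax-optimal square-loss oracles for the increments of $\mathcal F_\ell$, Algorithm 1 has regret $\tilde O(S_\ell^{1/2}T^{3/4})$.*

*(b) Let $f^\star=\langle\mathbf w,\varphi(x,p)\rangle$ with $\|\mathbf w\|_2\le1$. Suppose $\varphi$ is known, has $\|\varphi\|_2\le1$, and is $O(1)$-Lipschitz in price. With projected gradient descent as every oracle, the regret is $O(T^{3/4}\log^{3/2}T)$, whatever the number of features. A step takes $O(T^{1/4})$ predictions and at most one gradient update.*

Both results are proved in Appendix B.

### 5.2 Lower Bound of Neural Dynamic Pricing

**Theorem 5.4.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma=\sigma_\kappa$, $B\ge5$, $T\ge C$, and $d,\kappa\ge C\log T$. For every pricing algorithm, there are a context distribution and an $f^\star\in\mathcal F_\ell$, nonincreasing in price, such that with i.i.d. contexts*

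$$\mathrm{Regret}(T)\ge c\,\frac{K_\ell^{1/4}\,T^{3/4}}{\log^2T}.$$

**Proposition 5.5.** *Under the same conditions, the minimax online square-loss regret of $\mathcal F_\ell$ is $\tilde\Theta(\sqrt T)$. The lower bound also holds for logarithmic loss.*

**Discussion on Theorem 5.4.** Together, Theorems 5.2 and 5.4 show that the minimax regret is $\tilde\Theta(K_\ell^{1/4}T^{3/4})$. Taking $\kappa=\infty$ or $\kappa=C\log T$ gives the table in Section 1. By Proposition 5.5, no bound expressed only through the regression regret of the demand class can be tight for all its rows.

One can read $K_\ell$ as the number of price windows in which a network can hide its full complexity. A shallow network must localize in price and depend on the context within the same neuron. It can do so down to width $d^{-1/2}$, the typical size of a dense linear form with unit $\ell_1$ norm. A second layer can gate an arbitrary shallow network by a much narrower window. Curvature $\kappa$ limits either construction to width $1/\kappa$.

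The proofs are in Appendix C. We do not determine the rates when $d$ or $\kappa$ is below $C\log T$, or whether the optimal rates are attainable in polynomial time.

## References

- Anonymous. *Neural Dynamic Pricing: Provable and Practical Efficiency.* Manuscript.
- Abe, Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. COLT.
- Beygelzimer, Langford (2009). The offset tree for learning with partial labels. KDD.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT.
- Chor, Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput.
- Eldan, Shamir (2016). The power of depth for feedforward neural networks. COLT.
- Foster, Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML.
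- Gong, You, Zhang (2024). Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.
- Impagliazzo, Levin, Luby (1989). Pseudo-random generation from one-way functions. STOC.
- Kleinberg, Leighton (2003). The value of knowing a demand curve. FOCS.
- Lykouris, Nietert, Okoroafor, Podimata, Zimmert (2025). Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513.
- Majzoubi, Zhang, Chari, Krishnamurthy, Langford, Slivkins (2020). Efficient contextual bandits with continuous actions. NeurIPS.
- Rakhlin, Sridharan, Tewari (2015). Online learning via sequential complexities. JMLR.
- Shamir (2018). Distribution-specific hardness of learning neural networks. JMLR.
- Song, Vempala, Wilmes, Xie (2017). On the complexity of learning neural networks. NeurIPS.
- Tullii, Gaucher, Merlis, Perchet (2024). Improved algorithms for contextual dynamic pricing. NeurIPS.
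- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
- Xu, Wang (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.
- Zhu, Mineiro (2022). Contextual bandits with smooth regret. ICML.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# A Proof of Theorem 5.1

Fix a step and condition on the past. Write $\mathrm{rev}(p)=pf^\star(x_t,p)$, and set

$$e_v=|\hat D_v-D_{f^\star}(z_v)|,\qquad u_v=(e_v-\epsilon)_+,\qquad V_t=\sum_v2^{j(v)}\pi_vu_v^2 .$$

**Lemma A.1.** *Let $E_t=J\epsilon+1/\gamma+J^2\gamma V_t/4$. Every grid price $p$ satisfies*

$$-E_t\le\mathrm{rev}(\hat p)-\mathrm{rev}(p)\le2G(p)+E_t .$$

*Proof.* Start at $p$, move to the price that eliminated it, and continue until reaching $\hat p$. This uses a set $\mathcal P$ of at most $J$ matches. We have $\sum_{v\in\mathcal P}|\hat D_v|=G(p)$, and $G_v\le G(p)$ for $v\in\mathcal P$. In match $v$, the winner's revenue minus the loser's is within $e_v$ of $|\hat D_v|$. Telescoping gives

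$$|\mathrm{rev}(\hat p)-\mathrm{rev}(p)-G(p)|\le\sum_{v\in\mathcal P}e_v .$$

By the AM–GM inequality, each $v\in\mathcal P$ satisfies

$$e_v\le\epsilon+\frac{1+\gamma G_v}{J\gamma}+\frac{J\gamma u_v^2}{4(1+\gamma G_v)}\le\epsilon+\frac1{J\gamma}+\frac{G(p)}J+\frac{J^2\gamma}4\,2^{j(v)}\pi_vu_v^2 .$$

Hence $\sum_{v\in\mathcal P}e_v\le G(p)+E_t$. ∎

*Proof of Theorem 5.1.* Both prices in match $v$ have gap at most $G_v$. Therefore

$$\mathbb E\,G(p_t)\le\sum_v\pi_vG_v\le1/\gamma.$$

Revenue is $(L+1)$-Lipschitz, so the best grid price loses at most $(L+1)2^{-J}$. Apply the lower inequality of Lemma A.1 to that price and the upper one to $p_t$. The conditional regret of the step is at most

$$(L+1)2^{-J}+2J\epsilon+\frac4\gamma+\frac{J^2\gamma}2V_t .$$

Node $v$ supplies an update with probability $\pi_v$, so Assumption 3.1 gives $\mathbb E\sum_tV_t\le\mathcal E$. Finally, $4T/\gamma+J^2\gamma\mathcal E/2=2\sqrt2\,J\sqrt{T\mathcal E}$. ∎

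# B Proof of Theorem 5.2

For a class $\mathcal G$ of functions on a set $\mathcal Z$, define its normalized sequential Rademacher complexity by

$$\mathrm{rad}(\mathcal G)=\max_{n\le T}\ \sup_{\mathbf z}\ \frac1{\sqrt n}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^ns_i\,g\big(\mathbf z_i(s_1,\dots,s_{i-1})\big).$$

Here the $s_i$ are independent uniform signs and $\mathbf z$ ranges over $\mathcal Z$-valued binary trees. This quantity is monotone, absolutely homogeneous, and unchanged by taking convex hulls. It is subadditive over sums of classes, and over unions of classes containing $0$.

We use three results of Rakhlin et al. (2015, Section 3, Lemma 4 and Theorem 8).

- **(R1)** A finite class bounded by $A$ has $\mathrm{rad}(\mathcal G)\le A\sqrt{2\log|\mathcal G|}$.
- **(R2)** Let $\mathcal G_1,\dots,\mathcal G_k\subseteq[-1,1]^{\mathcal Z}$ contain $0$, and let $\phi(\cdot,z)$ be $L$-Lipschitz in the sup norm. The class of maps $z\mapsto\phi(g_1(z),\dots,g_k(z),z)$ has complexity $O(L\log^{3/2}T)\sum_i(\mathrm{rad}(\mathcal G_i)+1)$.
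- **(R3)** For $[-1,1]$-valued functions and labels, and a convex $L$-Lipschitz loss, the minimax online regret is at most $2L\sqrt T\,\mathrm{rad}(\mathcal G)$.

The published form of (R2) has no "$+1$" and requires each unnormalized complexity to be at least $1$. Adjoining the constants $\pm1$ to each class gives the form above.

**Lemma B.1.** *Let $\mathcal G\subseteq[-1,1]^{\mathcal Z}$ have $\mathrm{rad}(\mathcal G)\le R$, and let $\epsilon>0$. There is an oracle that satisfies Assumption 3.1 for every target $g^\star\in\mathcal G$, with $\mathrm{Est}=O(R^2\epsilon^{-2}\log T)$.*

*Proof.* Put $\alpha=\epsilon/4$. Each error term is at most $4$, so we may assume $R^2/\alpha^2<T$.

*Step 1: a dimension.* For $V\subseteq\mathcal G$, set $\dim\emptyset=-1$, and $\dim V\ge0$ if $V$ is nonempty. Say $\dim V\ge k+1$ if, for some $z$ and $c$, both

$$\{g\in V:g(z)\ge c+\alpha\}\quad\text{and}\quad\{g\in V:g(z)\le c-\alpha\}$$

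have dimension at least $k$. If $\dim\mathcal G\ge n$ with $n\le T$, the associated tree shows that $n\alpha\le R\sqrt n$. Hence $k:=\dim\mathcal G\le R^2/\alpha^2$.

For nonempty $V$ and a query $z$, let

$$c=\sup\big\{c':\dim\{g\in V:g(z)\ge c'\}=\dim V\big\}\in[-1,1].$$

Let $V^+=\{g\in V:g(z)\ge c+\alpha\}$ and $V^-=\{g\in V:g(z)\le c-3\alpha\}$. Both have smaller dimension than $V$. For $V^+$ this follows from the definition of $c$. For $V^-$ it follows because $\{g\in V:g(z)\ge c-\alpha\}$ already has full dimension.

*Step 2: experts that offer intervals.* Take one expert for each string $e\in\{-,0,+\}^T$ with at most $k$ nonzero entries. There are $N\le(2T+1)^k$ experts, each starting from $V=\mathcal G$.

If $e_i=0$, the expert offers $[c-3\alpha,c+\alpha]\cap[-1,1]$ for the $i$-th update. Otherwise it offers $[-1,1]$ and, at that update, replaces $V$ by $V^{e_i}$. An expert with empty $V$ always offers $[-1,1]$.

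On any realized stream, consider the expert that uses a nonzero entry, of the correct sign, exactly when the short interval would miss $g^\star(z_i)$. Its set always contains $g^\star$, so it needs at most $k$ such entries. Call it $e^\star$. All its intervals contain the target, and all but $k$ have length at most $\epsilon$.

*Step 3: aggregation.* Let $\phi_e(y)$ be the projection of $y$ onto expert $e$'s interval, minus $y$. Start with weights $W_e=1$. Predict the smallest $\hat y\in[-1,1]$ such that $\sum_eW_e\phi_e(\hat y)=0$. It exists because this sum is continuous, nonnegative at $-1$, and nonpositive at $1$. With $\eta=1/22$, update

$$W_e\leftarrow W_e\big(1+\eta(Y-\hat y)\phi_e(\hat y)\big).$$

Since $|Y-\hat y|\le3$ and $|\phi_e|\le2$, the weights stay positive. Their sum stays equal to $N$.

Write $\phi_{e,i}$ for the value of $\phi_e(\hat y)$ at update $i$, and put

$$A_e=\sum_i\phi_{e,i}^2,\qquad M_e=\sum_i(Y_i-g^\star(z_i))\phi_{e,i}.$$

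For $e=e^\star$ we have $(g^\star(z_i)-\hat y_i)\phi_{e,i}\ge\phi_{e,i}^2$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives

$$\log N\ge\log W_{e^\star}\ge\eta M_{e^\star}+(\eta-9\eta^2)A_{e^\star}.$$

Hoeffding's lemma gives $\mathbb E\exp(-\eta M_e-2\eta^2A_e)\le1$ for each fixed $e$. Hence $\mathbb E\max_e(-\eta M_e-2\eta^2A_e)\le\log N$. Combining the two bounds gives $(\eta-11\eta^2)\mathbb EA_{e^\star}\le2\log N$, that is, $\mathbb EA_{e^\star}\le88\log N$.

In all but $k$ updates, $(|\hat y_i-g^\star(z_i)|-\epsilon)_+\le|\phi_{e^\star,i}|$. Thus $\mathrm{Est}\le4k+88k\log(2T+1)$. ∎

**Lemma B.2.** *Let $h=2^{-j}\ge1/T$. On $\mathcal Z_j$,*

$$\mathrm{rad}\{D_f:f\in\mathcal F_\ell\}=\tilde O(\min\{hS_\ell,1\}).$$

*Proof.* The class $\mathcal N_0$ is the convex hull of $2(d+2)$ bounded functions. With $\bar\sigma=\sigma-\sigma(0)$, we have

$$\mathcal N_\ell\subseteq[-B,B]+B\,\mathrm{conv}(\pm\bar\sigma\circ\mathcal N_{\ell-1}).$$

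By (R1), (R2) and induction, $\mathrm{rad}(\mathcal N_\ell)=\tilde O(1)$.

Write $\delta g(z)=(g(x,q)-g(x,p))/h$. All functions $g$ and $\delta g$ up to depth $\ell$ are bounded by a constant $A=A(B,\ell)$. Since $\delta\mathcal N_\ell\subseteq B\,\mathrm{conv}(\pm\delta(\sigma\circ\mathcal N_{\ell-1}))$, it suffices to control single neurons. We bound $\mathrm{rad}(\delta\mathcal N_\ell)$ in three ways.

*Any activation.* Subadditivity gives $\mathrm{rad}(\delta\mathcal N_\ell)\le2\,\mathrm{rad}(\mathcal N_\ell)/h=\tilde O(1/h)$.

*Finite curvature.* Put $\Phi(a,b)=\int_0^1\sigma'((1-s)a+sb)\,ds$. This function is bounded by $1$ and is $\kappa$-Lipschitz. Moreover,

$$\delta(\sigma\circ g)=\Phi\big(g(x,p),g(x,q)\big)\,\delta g .$$

Apply (R2) to the three classes $g(x,p)/A$, $g(x,q)/A$ and $\delta g/(\kappa A)$. Use the map $(a,b,s)\mapsto A\,\Phi(Aa,Ab)\,\mathrm{clip}_1(\kappa s)$, where $\mathrm{clip}_\lambda$ projects onto $[-\lambda,\lambda]$. This map is $O(\kappa)$-Lipschitz, so

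$$\mathrm{rad}(\delta\mathcal N_\ell)\le\tilde O\big(\kappa+\mathrm{rad}(\delta\mathcal N_{\ell-1})\big).$$

As $\mathrm{rad}(\delta\mathcal N_0)\le B$, we get $\mathrm{rad}(\delta\mathcal N_\ell)=\tilde O(\kappa)$.

*One hidden layer.* The parameter ball of $\mathcal N_0$ has an $\ell_1$-net of radius $h/T$ and size at most $(3BT/h)^{d+2}$. Rounding to this net changes $\delta(\sigma\circ g)$ by at most $2/T$. Also $|\delta(\sigma\circ g)|\le B$. Thus (R1) gives $\mathrm{rad}(\delta\mathcal N_1)=\tilde O(\sqrt d)$.

Together, these give $\mathrm{rad}(\delta\mathcal N_\ell)=\tilde O(\min\{S_\ell,1/h\})$. Finally,

$$\frac{D_f}h=\frac{q-p}h\,f(x,q)+p\,\delta f,$$

and one more application of (R2) proves the lemma. ∎

*Proof of Theorem 5.2.* Set $\epsilon=(K_\ell/T)^{1/4}$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Lemmas B.1 and B.2 give oracles with

$$2^j\,\mathrm{Est}_j=\tilde O\big(\epsilon^{-2}\min\{2^{-j}S_\ell^2,\,2^j\}\big)\le\tilde O\big(\epsilon^{-2}\min\{S_\ell,2^j\}\big).$$

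The last minimum is at most $K_\ell$. This is immediate if $K_\ell=S_\ell$. Otherwise $2^j\le1/\epsilon=T^{1/5}=K_\ell$ for all $j<J$.

Hence $\mathcal E=\tilde O(K_\ell/\epsilon^2)$, and Theorem 5.1 gives

$$\mathrm{Regret}(T)=\tilde O\big(\epsilon T+\sqrt{TK_\ell}/\epsilon\big)=\tilde O(K_\ell^{1/4}T^{3/4}).\qquad∎$$

*Proof of Corollary 5.3.* Take $\epsilon=0$ and $J=\lceil\frac14\log_2T\rceil$.

For (a), rescale the labels and apply (R3) with Lemma B.2. This gives $\mathrm{Est}_j=\tilde O(2^{-j}S_\ell\sqrt T)$.

For (b), the target is linear in $q\varphi(x,q)-p\varphi(x,p)$, which has norm $O(2^{-j})$. The square-loss gradients therefore have norm $O(2^{-j})$. Projected gradient descent on the unit ball has regret $O(2^{-j}\sqrt T)$ (Zinkevich, 2003), and clipping its predictions only reduces their error.

Theorem 5.1 now gives both claims. ∎

# C Proof of Theorem 5.4

Here $\sigma=\sigma_\kappa$, and $U$ is the uniform variable in its definition. We take the constant $C$ large enough for the numerical conditions below. Since $\sigma(g)-\sigma(-g)=g$, we have $\mathcal F_\ell\subseteq\mathcal F_{\ell+1}$. It therefore suffices to treat $\ell=1$ and $\ell=2$.

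## C.1 Building Blocks

**Lemma C.1** (Flat revenue). *There is a function $f_0(p)\in\mathcal N_1$, of outer norm at most $3$, such that:*

- *$f_0\le5/8$, its slope is at most $-1/12$, and $pf_0(p)\le1/8$ on $[0,1]$;*
- *$pf_0(p)\ge1/8-1/T$ on $[1/2,1]$.*

*Proof.* We have $|U|\le0.1$. For $p>0$ define

$$F(p)=\frac18\int_0^\infty\frac{e^{-sp}}{\mathbb Ee^{-sU}}\,ds .$$

This function is convex and decreasing, with $F(p)\le1/(8p)$ and $|F'(p)|\le1/(8p^2)$. Also $\mathbb EF(p+U)=1/(8p)$ for $p>0.1$. In particular, $|F'(1.1)|\ge\mathbb E|F'(1.2+U)|>1/12$.

Let $\bar F$ be the maximum of finitely many tangents to $F$ at points of $[0.4,1.1]$, including $0.4$. Choose them so that $F-\bar F\le1/T$ on that interval. Then

$$\bar F(p)=\alpha_0-\alpha_1p+\sum_ic_i(p-p_i)_+,$$

where $0\le\alpha_0\le5/8$, $c_i\ge0$, $\sum_ic_i\le\alpha_1\le25/32$, and $p_i\in[0.4,1.1]$. Take

$$f_0(p)=\mathbb E\bar F(p+U)=\alpha_0-\alpha_1\big(\sigma(p)-\sigma(-p)\big)+\sum_ic_i\,\sigma(p-p_i).$$

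The norm and slope bounds follow, and $f_0(0)=\alpha_0$. For $p>0.1$, the revenue bounds follow from $\bar F\le F$ and the choice of tangents. For $p\le0.1$, revenue is at most $1/16$. ∎

**Bumps.** For $a\ge1/\kappa$, define

$$\Lambda_a(u)=\sigma(u+a)-2\sigma(u)+\sigma(u-a)=\mathbb E(a-|u+U|)_+ .$$

This function is 1-Lipschitz, takes values in $[0,a]$, and vanishes for $|u|\ge3a/2$. It has $\Lambda_a(0)\ge3a/4$ and integral $a^2$. By Cauchy–Schwarz, $\|\Lambda_a\|_2^2\ge a^3/3$.

**Parities.** Let $b\le\min\{d,\kappa/4\}$. For $A\subseteq[b]$, put $n_A(x)=\sum_{l\in A}(1-x_l)/2$. The function

$$Z(s)=1+4\sum_{l=0}^{b-1}(-1)^{l+1}\big[(s-l-\tfrac14)_+-(s-l-\tfrac34)_+\big]$$

is bounded by $1$ in absolute value. It equals $(-1)^l$ within distance $1/4$ of each integer $l\in[0,b]$.

Define $\chi_A(x)=\mathbb EZ(n_A(x)+2bU)$. Then $|\chi_A|\le1$, and $\chi_A(x)=\prod_{l\in A}x_l$ on $\{\pm1\}^b$. Since $\mathbb E(v+2bU)_+=2b\,\sigma(v/2b)$, the function $\chi_A/(17b^2)$ lies in $\mathcal N_1$ and has outer norm at most $1$.

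## C.2 Hiding a Price Window

Let $\theta=(\theta_1,\dots,\theta_m)$ be uniform on a finite product set. Contexts are i.i.d. and independent of $\theta$. We consider demands

$$f_{c,\theta}(x,p)=f_0(p)+\Delta_\theta(x,p-c),$$

where $|\Delta_\theta|\le1/32$ and $\Delta_\theta(x,\cdot)$ is $1/12$-Lipschitz. These demands are nonincreasing in price and take values in $[1/16,3/4]$.

Fix an algorithm and a half-width $w\le10^{-6}$. Put $n=\lceil1600\,Tw\rceil\le T/200$. Let $P_0$ be the law of the interaction under $f_0$. The interval $[1/2,1]$ contains at least $1/(8w)$ disjoint windows $(c-w,c+w)$. Fix one whose number of visits $N$ satisfies $\mathbb E_{P_0}N\le8Tw$. By Markov's inequality,

$$P_0(N>n)\le1/200.\tag{1}$$

Let $Q$ be the following *truncated experiment*. Draw $\theta$, use demand $f_{c,\theta}$ during the first $n$ visits to the window, and use $f_0$ at all other steps. Write $H_t$ for the history through step $t$.

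**Lemma C.2.** *Suppose that, for a random pair $(\theta,x)$,*

1. *with probability at least $1-T^{-2}$, $\Delta_\theta(x,u)=0$ for all $|u|\ge w$;*
2. *with probability at least $1/25$, $\sup_{|u|<w}\Delta_\theta(x,u)\ge\epsilon$.*

*Suppose also that, for every $t$,*

$$\mathbb E_Q\sup_u\big|\mathbb E_Q[\Delta_\theta(x_t,u)\mid H_{t-1},x_t]\big|\le3T^{-2}.\tag{2}$$

*Then the regret is at least $\epsilon T/200-1$ on some $f_{c,\theta}$.*

*Proof.* Given $(H_{t-1},x_t)$, the price is independent of $\theta$. So (2) bounds the expected absolute difference between the conditional purchase probabilities under $Q$ and $P_0$. Coupling step by step, the laws of $H_T$ are within $3/T$ in total variation.

Let $P$ be the untruncated experiment with random $\theta$. Unless some context violates condition 1, we can couple $P$ and $Q$ to agree through the choice of the $(n+1)$-st price in the window. By (1),

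$$P(N>n)\le1/200+4/T\le1/100.$$

Hence $\mathbb E_PN\le n+T/100\le T/50$.

Consider a step at which the events in both conditions hold and the price is outside the window. The seller earns at most $1/8$, while the optimal revenue is at least $1/8-1/T+\epsilon/2$. The expected number of such steps is at least $T/25-1/T-T/50\ge T/100$. All other steps have nonnegative regret. Averaging over $\theta$ proves the claim. ∎

To verify (2), we show that the posterior of each component stays diffuse, even when all the other components are revealed.

**Lemma C.3.** *Suppose that changing one component of $\theta$ changes $\Delta_\theta$ by at most $\beta$ everywhere. Let $\rho$ be the density, relative to the uniform law, of $\theta_i$ given $(H_{t-1},\theta_{-i})$ under $Q$. Let $\|\rho\|^2$ be the uniform average of $\rho^2$. Then*

$$\mathbb E_Q\|\rho\|^2\le e^{18n\beta^2}.$$

*Proof.* Fix $\theta_{-i}$. Let $q_a$ be the density of $H_{t-1}$ when $\theta_i=a$, and let $\bar q=\mathbb E_aq_a$. Then $\rho(a)=q_a/\bar q$. By Jensen's inequality,

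$$\mathbb E\|\rho\|^2=\mathbb E_a\int\frac{q_a^2}{\bar q}\le\mathbb E_{a,a'}\int\frac{q_a^2}{q_{a'}}.$$

The last integral is the second moment of a likelihood ratio. The ratio changes only at the first $n$ visits to the window. At such a visit, its conditional second moment is multiplied by at most

$$1+\frac{\beta^2}{\frac1{16}\cdot\frac{15}{16}}\le1+18\beta^2.$$

Dividing the squared ratio by $1+18\beta^2$ at each such visit therefore gives a supermartingale. The integral is at most $(1+18\beta^2)^n$. ∎

We also use an anti-concentration bound. For vectors $v_i$ in a Hilbert space and independent uniform signs $s_i$, expansion gives $\mathbb E\|\sum_is_iv_i\|^4\le3(\sum_i\|v_i\|^2)^2$. By Paley–Zygmund,

$$\Pr\Big(\big\|\textstyle\sum_is_iv_i\big\|^2\ge\frac12\sum_i\|v_i\|^2\Big)\ge\frac1{12}.\tag{3}$$

## C.3 Two Hidden Layers

Set

$$a=1/K_2,\qquad w=2a,\qquad b=\lceil6\log_2T\rceil,\qquad m=\lceil\sqrt n\,\rceil.$$

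Contexts are uniform on $\{\pm1\}^b$, padded with zeros. Each $\theta_i$ is a uniform subset of $[b]$. Define

$$g_\theta(x)=\frac1{17b^2m}\sum_{i=1}^m\chi_{\theta_i}(x).$$

With $\lambda=\Lambda_a(u)$, let

$$\Delta_\theta(x,u)=\frac{\sigma(g_\theta+\lambda)-\sigma(g_\theta-\lambda)-\lambda}{12}=\frac1{12}\,\mathbb E\,\mathrm{clip}_\lambda(g_\theta(x)+U).$$

This is odd and nondecreasing in $g_\theta$, and $1/12$-Lipschitz in each of $g_\theta$ and $u$. It is bounded by $a/12$ and vanishes for $|u|\ge w$. So condition 1 holds.

**Membership.** For $u=p-c$, the functions $g_\theta\pm\lambda$ lie in $\mathcal N_1$ with outer norm at most $5$. Write $f_0=\sigma(f_0)-\sigma(-f_0)$ and $\lambda=\sigma(\lambda)-\sigma(-\lambda)$. This exhibits $f_{c,\theta}\in\mathcal F_2$.

**Gain.** For any context other than the all-ones vector, the $\chi_{\theta_i}(x)$ are independent uniform signs. By (3) and symmetry, $g_\theta(x)\ge1/(17b^2\sqrt{2m})$ with probability at least $(1-2^{-b})/24\ge1/25$.

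Since $\Lambda_a(0)\ge3a/4$ and $|U|\le a/2$, we have $\Delta_\theta(x,0)\ge\min\{g_\theta(x),a/4\}/12$ whenever $g_\theta(x)\ge0$. Now $m=O(\sqrt{T/K_2})$. Also $a\ge(K_2/T)^{1/4}$, because $K_2\le T^{1/5}$. Condition 2 therefore holds with

$$\epsilon=\Omega\big((K_2/T)^{1/4}/\log^2T\big).$$

**Indistinguishability.** Lemma C.3 applies with $\beta=1/(3m)$ and gives $\mathbb E_Q\|\rho\|^2\le e^2$. Let

$$M_i=\mathbb E_Q[\chi_{\theta_i}(x_t)\mid H_{t-1},\theta_{-i},x_t].$$

The context $x_t$ is independent of $(H_{t-1},\theta)$, and the parities are orthonormal. Thus

$$\mathbb EM_i^2=2^{-b}\,\mathbb E\|\rho\|^2\le e^2T^{-6}.$$

In $\Delta_\theta(x_t,u)$, replace the values $\chi_{\theta_i}(x_t)$ by fresh independent signs, one at a time. As a function of its $i$-th sign $s$, the expression has the form $A_0+A_1s$. Here $|A_1|\le1$, and neither coefficient involves $\theta_i$. So the $i$-th replacement changes the mean given $(H_{t-1},x_t)$ by at most $\mathbb E[\,|M_i|\mid H_{t-1},x_t]$, uniformly in $u$.

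After all replacements, the mean is zero by oddness. The left side of (2) is therefore at most $m\,e\,T^{-3}\le3T^{-2}$. Lemma C.2 proves Theorem 5.4 for $\ell\ge2$.

## C.4 One Hidden Layer

Set

$$r=\lceil24\log T\rceil,\qquad k=\Big\lfloor\min\Big\{d,\frac{\kappa^2}{9r},T^{2/5}\Big\}\Big\rfloor,$$

$$a=\frac1{3\sqrt{rk}},\qquad w=3\sqrt{r/k},\qquad m=\big\lceil a\sqrt{8n/k}\,\big\rceil.$$

For large $C$, we have $w\le10^{-6}$, $k\ge4r$, $a\ge1/\kappa$ and $k\ge K_1^2/(18r)$. Since $n=O(T\sqrt{r/k})$ and $k\le T^{2/5}$, we also have

$$m=O(T^{1/2}k^{-5/4}).\tag{4}$$

Define the oscillating profile

$$\psi(v)=2^{-r}\sum_{l=0}^r(-1)^l\binom rl\Lambda_a(v-3al).$$

It is 1-Lipschitz, is bounded by $a$, and vanishes for $|v|\ge\frac32\sqrt{r/k}$. Its bumps have disjoint interiors, so Cauchy–Schwarz gives $\|\psi\|_2^2\ge a^3/(3(r+1))$.

Contexts are uniform on $[-1,1]^k$, padded with zeros. Let $\theta_i=(s_i,\omega_i)$ be uniform on $\{\pm1\}\times\{\pm1\}^k$, and define

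$$\Delta_\theta(x,u)=\frac1{12m}\sum_{i=1}^ms_i\,\psi\big(u-\langle\omega_i,x\rangle/k\big).$$

**Membership.** For $u=p-c$, each neuron of $\Delta_\theta$ has incoming norm at most $3$. The outer norm of $f_{c,\theta}$ is at most $3+1/3$. The required size and Lipschitz bounds on $\Delta_\theta$ hold, so $f_{c,\theta}\in\mathcal F_1$.

**Localization.** By Hoeffding's inequality, $\max_i|\langle\omega_i,x\rangle|/k\le\sqrt{r/k}$ except with probability $2me^{-r/2}\le T^{-2}$. On this event, $\Delta_\theta(x,\cdot)$ vanishes outside $(-w,w)$. This is condition 1.

**Gain.** Fix $x$ and the $\omega_i$ in that event, and apply (3) in $L^2(\mathbb R)$. With probability at least $1/12$ over the signs,

$$\sup_u\Delta_\theta(x,u)^2\ge\frac{\|\Delta_\theta(x,\cdot)\|_2^2}{2w}\ge\frac{\|\psi\|_2^2}{576\,mw}=:\epsilon^2 .$$

Flipping all signs negates $\Delta_\theta$, so $\sup_u\Delta_\theta\ge\epsilon$ with conditional probability at least $1/24$. Condition 2 follows. By (4),

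$$\epsilon^2=\Omega\Big(\frac1{r^3km}\Big)=\Omega\Big(\frac{k^{1/4}}{r^3\sqrt T}\Big),\qquad\text{so}\qquad\epsilon=\Omega\big((K_1/T)^{1/4}/\log^2T\big).$$

**Indistinguishability.** Lemma C.3 applies with $\beta=a/(6m)$. Our choice of $m$ gives $\mathbb E_Q\|\rho\|^2\le e^{k/16}$. For a frequency $\xi$, define

$$M_i(\xi)=\mathbb E_Q\big[s_ie^{-\mathrm i\xi\langle\omega_i,x_t\rangle/k}\mid H_{t-1},\theta_{-i},x_t\big].$$

Let $\omega,\omega'$ be two independent draws of $\omega_i$ from this posterior, and let $D$ be their Hamming distance. Expanding the square and integrating over $x_t$ gives

$$\mathbb E|M_i(\xi)|^2\le\mathbb E\,|\mathrm{sinc}(2\xi/k)|^{D},\qquad\mathrm{sinc}(v)=\frac{\sin v}v .$$

Suppose $|\xi|\ge\sqrt{rk}$. Since $|\mathrm{sinc}(v)|\le e^{-\min\{v^2,1\}/6}$ and $k\ge4r$, pairs with $D\ge k/4$ contribute at most $e^{-r/6}$.

For fixed $\omega$ and uniform $\omega'$, the event $D<k/4$ has probability at most $e^{-k/8}$. Using $\rho\rho'\le(\rho^2+\rho'^2)/2$, its posterior probability is at most $e^{-k/8}\|\rho\|^2$. Consequently,

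$$\mathbb E|M_i(\xi)|^2\le e^{-r/6}+e^{-k/16}\le2e^{-r/6}\qquad\text{for }|\xi|\ge\sqrt{rk}.\tag{5}$$

The profile $\psi$ has almost no mass at the remaining frequencies. Let $\Gamma\ge0$ be the Fourier transform of $(a-|v|)_+$, so that $\frac1{2\pi}\int\Gamma=a\le1$. The definition of $\psi$ gives

$$|\hat\psi(\xi)|\le|\sin(3a\xi/2)|^r\,\Gamma(\xi),$$

and the factor multiplying $\Gamma$ is at most $2^{-r}$ for $|\xi|\le\sqrt{rk}$.

By Jensen's inequality, Fourier inversion and (5), the left side of (2) is at most

$$\max_i\frac1{2\pi}\int|\hat\psi(\xi)|\;\mathbb E|M_i(\xi)|\,d\xi\le2^{-r}+\sqrt2\,e^{-r/12}\le3T^{-2}.$$

Lemma C.2 proves the case $\ell=1$ and completes the proof of Theorem 5.4. ∎

## C.5 Proof of Proposition 5.5

The upper bound follows from (R3) and $\mathrm{rad}(\mathcal N_\ell)=\tilde O(1)$.

For the lower bound, let $b=\lceil\log_2T\rceil$. Present $T$ distinct points of $\{\pm1\}^b$ with independent fair labels $y_t\in\{0,1\}$. Every forecaster has expected square loss at least $T/4$ and expected logarithmic loss at least $T\log2$.

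Define $s(x_t)=2y_t-1$, and $s=0$ elsewhere on the cube. By Parseval and Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_A|\hat s(A)|\le\sqrt{2T}$. With $\delta=1/(17b^2\sqrt{2T})$, it follows that

$$f=\frac12+\delta\sum_A\hat s(A)\chi_A\in\mathcal F_1 .$$

This function assigns probability $1/2+\delta$ to every observed label. Its square loss is at most $T/4-T\delta/2$, and its logarithmic loss is at most $T\log2-T\delta$. Both regrets are therefore $\Omega(\sqrt T/\log^2T)$. ∎
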